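# On the Probability that Greedy Approximate Value Iteration Has a Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy approximate value iteration projects onto the span of $K$ basis functions, weighting states by the invariant distribution of the current greedy policy. Small examples show that the resulting operator can have no fixed point, or several. We ask which outcome is typical. For a class of random problems with a growing number of states, we prove that the number of fixed points has a limiting distribution, whose mean is a ratio of two determinants. The mean is exactly one when the optimal value function lies in the span before independent noise is added to the rewards. Yet in this same case, with Gaussian basis functions and finite–horizon episodes, the limiting probability that a fixed point exists is $e^{-\Theta(K)}$, for every positive noise level. Nonexistence is therefore the rule, and the mean is carried by rare problems with exponentially many fixed points. With one basis function the distribution is of geometric type, and the probability of existence approaches $1/2$ as the noise grows.

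Key Words: Dynamic programming, approximate value iteration, policy oscillation, temporal–difference learning, Poisson hyperplane processes.

# 1 Introduction

Approximate value iteration alternates the dynamic programming operator $T$ with a projection onto the span of $K$ basis functions. When there is one policy and the projection is weighted by its invariant distribution, the composition is a contraction (Ref. [2]). With several policies, a natural choice of weights is the invariant distribution of the current greedy policy. This defines the operator $H$ of de Farias and Van Roy (Ref. [1]), who showed that $H$ may lack a fixed point and that randomized action selection restores one.

Two of their examples suggest a further question. Examples 3.2 and 6.1 of Ref. [1] have the same transitions and basis function, and opposite rewards. The first has no fixed point and the second has two, so the average is one. Does this average persist in large problems? If so, does a typical problem have a fixed point?

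Later work has found many more instances of nonexistence and multiplicity, and has related them to policy oscillation (Refs. [4]-[7], building on Ref. [3]). Mehta and Meyn (Ref. [8]) exhibit multiple solutions for Q–learning even when the optimal Q–function is in the span. Existence has been proved for other continuous exploration rules (Refs. [9, 10]) and under structural conditions (Ref. [7]). These results are examples and sufficient conditions, and we know of none that determines how likely a greedy fixed point is. The closest analogues lie in other fields: Poisson limits for the number of pure equilibria of a random game (Ref. [11]) and for the number of spurious maxima of a Cauchy likelihood (Ref. [12]).

We answer both questions for problems assembled from $n$ independent components, with two actions per state. Section 4 finds the limiting distribution, as $n\to\infty$, of the number of fixed points. Its mean is one if the approximation is exact apart from reward noise. The analogy with games would then suggest that a fixed point exists with probability $1-1/e$. Section 5 shows that, for Gaussian basis functions, the limiting probability is instead exponentially small in $K$. Section 6 treats $K=1$, and the last section discusses temporal–difference learning (TD) and policy iteration.

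# 2 Approximate Value Iteration on Random Problems

Primes denote transposes, and $\|\cdot\|$ is the Euclidean or operator norm. For a finite problem with rewards $g_a$, transition matrices $P_a$ and discount factor $\alpha\in(0,1)$, let $TJ=\max_a\{g_a+\alpha P_aJ\}$ and $HJ=\Pi_{\mu_J}TJ$. Here $\mu_J$ is greedy for $J$, with ties randomized uniformly, and $\Pi_\mu$ is the least–squares projection onto the span of the basis functions, weighted by the invariant distribution of $\mu$.

A *component* has $m$ states, actions $0$ and $1$, substochastic transition matrices $Q_0,Q_1$, an $m\times K$ matrix $\Phi$ with rows $\phi(x)'$, and rewards
$$g_a(x)=h_a(x)+\sigma\xi(x),\qquad \sigma>0 .$$
Write $\tau(x)=h_0(x)-h_1(x)$. The component is random, subject to the following conditions.

**Assumption 2.1**

*(a) The matrices $Q_0,Q_1,\Phi$ are functions of a random element $\omega$, and $\Gamma=\mathrm E[\Phi'\Phi]$ is positive definite. For some constant $\bar\pi$ and every deterministic policy $\mu$, the entries of $\pi_\mu'=\mathbf 1'\sum_{k\ge0}Q_\mu^k$ are at most $\bar\pi$.*

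*(b) The variables $\omega,\tau(1),\ldots,\tau(m),\xi(1),\ldots,\xi(m)$ are independent. Each $\tau(x)$ has the same continuous, compactly supported density $f$, and each $\xi(x)$ is standard normal.*

*(c) The vector $h_0$ is a function of $(\omega,\tau)$, continuous in $\tau$. Both $\|\Phi\|$ and the maximum of $\|h_0\|$ over the support of $\tau$ have finite moments of all orders.*

The *problem of size $n$* consists of $n$ independent components and a restart state, at which the reward and all basis functions vanish. Probability missing from a row of $Q_a$ leads to the restart state, from which the next state is uniform over all $nm+1$ states. One may think of an agent that plays episodes in $n$ randomly generated environments using a single weight vector. Every policy is irreducible and aperiodic, as required in Ref. [1]. Up to one common normalization, its invariant distribution on each component is $\pi_\mu$.

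For one component, let $D_\mu=\mathrm{diag}(\pi_\mu)$ and
$$\Sigma_\mu=\Phi'D_\mu\Phi,\qquad A_\mu=\Phi'D_\mu(I-\alpha Q_\mu)\Phi,\qquad s_\mu(r)=\Phi'D_\mu g_\mu-A_\mu r .$$
Since $\pi_\mu'Q_\mu\le\pi_\mu'$, we have $J'D_\mu Q_\mu J\le J'D_\mu J$ for all $J$. Together with $\pi_\mu\ge\mathbf 1$, this gives
$$r'A_\mu r\ge(1-\alpha)\,r'\Sigma_\mu r\ge(1-\alpha)\|\Phi r\|^2. \tag{1}$$
Action $1$ is strictly preferred at $x$, with respect to $\Phi r$, if and only if
$$d_x'r>\tau(x),\qquad\text{where}\quad d_x=\alpha\Phi'(Q_1(x)-Q_0(x))'$$
and $Q_a(x)$ is a row of $Q_a$. Let $\mu_r$ take action $1$ exactly in this case, and let $s(r),A(r),\Sigma(r)$ be the quantities above with $\mu=\mu_r$. A bar denotes their expectations, and a subscript $n$ their sums over the $n$ components.

Let $\Gamma_n=\sum_i\Phi_i'\Phi_i$. We disregard the event that $\Gamma_n$ is singular, whose probability tends to zero. Given everything but the noise, each policy has a unique projected fixed point, and its weight vector has a density. Only finitely many policies occur as $\mu_J$, so almost surely no fixed point of $H$ lies on a hyperplane $d_x'r=\tau(x)$. The fixed points of $H$ thus correspond to the solutions of
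$$s_n(r)=0 .$$
Throughout, zeros of piecewise affine functions are counted only off their defining hyperplanes. By (1) and the law of large numbers, there is a fixed ball outside which $r's_n(r)<0$ with probability tending to one. That ball then contains all the zeros.

# 3 On the Effect of Ties

The function $s$ jumps when $r$ crosses a hyperplane. Let $\mu^a$ take action $a$ at $x$ and agree with $\mu_r$ elsewhere, and put $u_x(r)=s_{\mu^1}(r)-s_{\mu^0}(r)$. When $\tau(x)=d_x'r$, the two policies have the same Bellman residual, so
$$u_x(r)=\Phi'(D_{\mu^1}-D_{\mu^0})(g_{\mu^0}+\alpha Q_{\mu^0}\Phi r-\Phi r). \tag{2}$$
The jump is caused entirely by the change of weights. We record the jumps in a finite measure and a matrix,
$$\nu_r(B)=\sum_{x=1}^m\mathrm E\left[f(d_x'r)\,1\{(d_x,u_x(r))\in B\}\right],\qquad M(r)=\int ud'\,\mathrm d\nu_r(d,u),$$
where $\tau(x)$ is set to $d_x'r$ in the $x$th term. All moments of $\nu_r$ are finite.

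**Lemma 3.1** *The function $\bar s$ is continuously differentiable, with derivative $M(r)-\bar A(r)$.*

**Proof:** Given $\omega$, the expectation of $s(r)$ is a sum over deterministic policies $\mu$. The term for $\mu$ is the integral of $(\Phi'D_\mu h_\mu-A_\mu r)\prod_xf(\tau(x))$ over an orthant with corner $(d_x'r)_x$. The integrand is continuous and compactly supported in $\tau$, so the integral is continuously differentiable in the corner. Differentiating the integrands gives $-A(r)$. Differentiating the $x$th coordinate of the corner gives $f(d_x'r)u_x(r)d_x'$, integrated over the face $\tau(x)=d_x'r$. Assumption 2.1(c) permits taking expectations over $\omega$. **q.e.d.**

We call a zero $r^*$ of $\bar s$ *regular* if $\bar A(r^*)-M(r^*)$ is nonsingular. We then omit the argument $r^*$ from $\bar A,\bar\Sigma,M,\nu$ and define
$$\lambda=\frac{\det\bar A}{|\det(\bar A-M)|}.$$
This number is positive by (1).

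**Example 3.1** *Let $h_0(x)=\min(\tau(x),0)$ and $h_1(x)=\min(-\tau(x),0)$. Without noise, the optimal value function is $J^*=0$, which is in the span and is a fixed point of $H$, and the $|\tau(x)|$ are the action gaps. The choice $J^*=0$ is only a normalization: adding $\Phi r^\circ-\alpha P_a\Phi r^\circ$ to $g_a$ moves $J^*$ to $\Phi r^\circ$ and translates every fixed point by the same amount.*

*With noise, the Bellman residual at $r=0$ is $\sigma\xi$. Hence $\bar s(0)=0$, and $M=0$ by (2). The origin is a regular zero, and $\lambda=1$.*

**Example 3.2** *Let $m=3$, $\Phi=[0\ 1\ 1]'$ and $Q_0=0$, and let $Q_1(1,2)=1$ be the only nonzero entry of $Q_1$. Take $f$ symmetric with $f(0)>0$, and add $(0,c,-3c/2)'$ to both reward vectors of Example 3.1. Then*
$$\bar s(r)=\big(1+\mathrm P(\tau(1)<\alpha r)\big)(c-r)-3c/2-r .$$
*At the zero $r^*=0$ we have $\bar A=5/2$ and $M=\alpha f(0)c$, so $\lambda=|1-2\alpha f(0)c/5|^{-1}$. Systematic approximation error can thus give $\lambda$ any positive value.*

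# 4 The Number of Fixed Points

Fix a regular zero $r^*$ and a compact neighborhood $U$ of it that contains no other zero of $\bar s$. Let $N_n$ be the number of fixed points of $H$ with weights in $U$.

Let $\{(t_j,d_j,u_j)\}$ be a Poisson process with intensity $\mathrm dt\otimes\nu$, where $t$ ranges over $\Re$, and define
$$F(z)=\bar Az-\sum_ju_j\left(1\{d_j'z>t_j\}-1\{0>t_j\}\right),\qquad z\in\Re^K. \tag{3}$$
Only finitely many hyperplanes $d_j'z=t_j$ meet any ball. Let $\hat N\ge1$ be the number of zeros of $F$, including the origin.

**Theorem 4.1** *The variable $\hat N$ is almost surely finite, and $N_n$ converges in distribution to a variable $N$ with*
$$\mathrm P(N=k)=\frac\lambda k\,\mathrm P(\hat N=k),\qquad k\ge1 .$$
*In particular, $\mathrm E[N]=\lambda$ and $\mathrm P(N\ge1)=\lambda\,\mathrm E[1/\hat N]$. If $r^*$ is the only zero of $\bar s$, the total number of fixed points of $H$ has the same limit.*

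The function $-F$ describes $s_n$ at scale $1/n$, as seen from one of its zeros. A problem with $k$ zeros can be seen in $k$ such ways, which explains the factor $1/k$. The proof makes this precise through a change of variables of Kac–Rice type (Ref. [14]).

## 4.1 Preliminary Lemmas

Let $X$ stand for any of $s,A,\Sigma$. The greedy policy is constant within distance $\epsilon$ of $r$ unless $|\tau(x)-d_x'r|\le\epsilon\|d_x\|$ for some $x$. Given $(\omega,\xi)$, this event has probability at most $2\epsilon\max f\sum_x\|d_x\|$. Therefore, for $r\in U$ and $\epsilon>0$,
$$\mathrm E\sup_{\tilde r\in U,\ \|\tilde r-r\|\le\epsilon}\|X(\tilde r)-X(r)\|^p\le C\epsilon,\qquad p=1,2. \tag{4}$$
In particular, $\bar X$ is Lipschitz on $U$. The first lemma is a covering argument in the manner of Ref. [13].

**Lemma 4.1** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $n$, $R>0$ and $r_0\in U$, with probability at least $1-C_\eta/R$,*
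$$\|X_n(r)-X_n(r_0)-n(\bar X(r)-\bar X(r_0))\|\le\eta\max(R,\,n\|r-r_0\|)\quad\text{for all }r\in U.$$

**Proof:** Let $\rho=2^jR/n$ with $j\ge0$. Cover the points of $U$ within $\rho$ of $r_0$ by $O(\theta^{-K})$ balls of radius $\theta\rho$ centered in that set. On each ball, the left side is at most its value at the center, plus the sum of the $n$ oscillations over the ball, plus the mean of that sum. By (4), this mean is at most $C\theta n\rho$. Also by (4), the second moment of the value at the center and the variance of the sum are at most $Cn\rho$.

Choose $\theta$ small in terms of $\eta$. Chebyshev's inequality bounds the left side by $\eta n\rho/2$ on all the balls, except with probability $O(1/(n\rho))=O(2^{-j}/R)$. Summing over $j$ gives the result. **q.e.d.**

Adding $\phi(x)'w$ to both rewards at every state leaves the hyperplanes unchanged and replaces $s_n$ by $s_n+\Sigma_nw$. Let $N_n(w)$ count the zeros of this function in $U$. A point $r$ is such a zero exactly when $w$ equals
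$$w_n(r)=-\Sigma_n(r)^{-1}s_n(r).$$

**Lemma 4.2** *Let $r_n\to r^*$ be deterministic. Let $Z_n=n^{-1/2}\sum_iY_i$, where $Y_i$ is a fixed centered, square–integrable, vector–valued function of component $i$. Then $\hat N<\infty$ almost surely, and $(Z_n,N_n(w_n(r_n)))$ converges in distribution to $(Z,\hat N)$, where $Z$ is Gaussian and independent of $\hat N$.*

**Proof:** Write $w=w_n(r_n)$, which tends to zero in probability. Regularity and compactness give $c>0$ such that $\|\bar s(r)-\bar s(r_n)\|\ge c\|r-r_n\|$ on $U$ for large $n$. Apply Lemma 4.1 to $s$ and $\Sigma$. Except with probability $C/R$,
$$\|s_n(r)+\Sigma_n(r)w\|\ge(c/2-C\|w\|)\,n\|r-r_n\|\quad\text{for }r\in U,\ \|r-r_n\|\ge R/n .$$
So all zeros lie within $R/n$ of $r_n$, except with probability $C/R+o(1)$.

Give state $x$ the mark $(t,d_x,u_x(r_n))$, where $t=n(\tau(x)-d_x'r_n)$, and call it *near* if $|t|\le R\|d_x\|$. With probability $1-O(1/n)$, no component has two near states. The sum of $1+\|\Phi_i\|^2$ over components with a near state has bounded expectation. Hence, for $r=r_n+z/n$ with $\|z\|\le R$,
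$$s_n(r)+\Sigma_n(r)w=-(\bar A+o_P(1))z+\sum_{\text{near}}(u+o_P(1))\left(1\{d'z>t\}-1\{0>t\}\right), \tag{5}$$
where the error terms are constant on each cell of the arrangement.

Let $\chi\ge0$ be bounded and continuous, and let $\chi_i$ be its sum over the near marks of component $i$. Integrating over $\tau(x)$ and using dominated convergence,
$$n\,\mathrm E[1-e^{-\chi_1}]\to\int_{|t|\le R\|d\|}(1-e^{-\chi})\,\mathrm dt\,\mathrm d\nu .$$
For a fixed vector $\theta$, inserting the factor $\exp(\mathrm i\theta'Y_1/\sqrt n)$ on the left does not change the limit. Indeed, by the Cauchy–Schwarz inequality the change is at most $C\,\mathrm E[\|Y_1\|^2;\chi_1\ne0]^{1/2}$, which tends to zero. Taking $n$th powers, $\mathrm E\exp(\mathrm i\theta'Z_n-\sum_i\chi_i)$ converges to a Gaussian characteristic function times the Laplace functional of the Poisson process on $\{|t|\le R\|d\|\}$. Thus $Z_n$ and the near marks converge jointly to independent limits.

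For a finite set $\mathcal I$ of points, let $z_{\mathcal I}=\bar A^{-1}\sum_{j\in\mathcal I}\mathrm{sgn}(t_j)u_j$. The zeros of $F$ correspond to the sets $\mathcal I$ such that exactly the hyperplanes of $\mathcal I$ separate $z_{\mathcal I}$ from the origin. The vector $z_{\mathcal I}$ depends on the $t_j$ only through their signs, so almost surely it lies on no hyperplane. For all but countably many $R$, almost surely no $z_{\mathcal I}$ has norm $R$. The number of zeros in the ball is then unaffected by small perturbations such as those in (5), and so it converges jointly with $Z_n$.

Comparing two radii, the first paragraph shows that $F$ has a zero outside the ball of radius $R$ with probability at most $C/R$. Both claims follow as $R\to\infty$. **q.e.d.**

## 4.2 Main Analysis

**Proof of Theorem 4.1:** Let $\zeta_n=\sigma\Gamma_n^{-1}\sum_i\Phi_i'\xi_i$ be the regression coefficient of the noise on the basis functions. Given all the $\omega_i$ and $\tau_i$, it is normal with mean zero and covariance $\sigma^2\Gamma_n^{-1}$, and it is independent of the regression residual. Given the whole problem, draw $w$ from the normal density $\varphi_n$ with mean $-\zeta_n$ and that covariance. Then $\zeta_n+w$ is a fresh copy of $\zeta_n$, so adding $\phi(x)'w$ to the rewards leaves the law of the problem unchanged.

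Let $N_n^V(w)$ count the zeros within $V/\sqrt n$ of $r^*$. We have $\|\bar s(r)\|\ge c\|r-r^*\|$ on $U$ and $s_n(r^*)=O_P(\sqrt n)$. Lemma 4.1 with $R=\sqrt n$ therefore places all zeros of $s_n$ in $U$ within $O_P(n^{-1/2})$ of $r^*$. By the equality in law,
$$\lim_{V\to\infty}\limsup_{n\to\infty}\mathrm P(N_n^V(w)\ne N_n(w))=0. \tag{6}$$

Let $\mathcal E_n$ be the event $\Gamma/2\preceq\Gamma_n/n\preceq2\Gamma$, whose probability tends to one. On each cell, $w_n(\cdot)$ is affine with nonsingular linear part $\Sigma_n^{-1}A_n$. Changing variables cell by cell, with $r=r^*+v/\sqrt n$, we obtain for large $n$
$$\mathrm E\left[N_n^V(w);\,N_n(w)=k,\ \mathcal E_n\right]=\int_{\|v\|\le V}\mathrm E\left[\Psi_n(v);\,N_n(w_n(r))=k,\ \mathcal E_n\right]\mathrm dv, \tag{7}$$
where
$$\Psi_n(v)=n^{-K/2}\varphi_n(w_n(r))\,\frac{\det A_n(r)}{\det\Sigma_n(r)} .$$
On $\mathcal E_n$, $\Psi_n$ is bounded by a constant, because $\Sigma_n\succeq\Gamma_n$ and $\|A_n\|\le C\,\mathrm{tr}\,\Gamma_n$. For fixed $v$, Lemmas 3.1 and 4.1 give
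$$\sqrt n\,(w_n(r)+\zeta_n)=\bar\Sigma^{-1}(\bar A-M)v+Z_n+o_P(1),$$
where $Z_n$ is formed from $Y=\sigma\Gamma^{-1}\Phi'\xi-\bar\Sigma^{-1}s(r^*)$. By Lemma 4.2 and bounded convergence, (7) tends to $\lambda_V\mathrm P(\hat N=k)$, with
$$\lambda_V=\frac{\det\bar A}{\det\bar\Sigma}\int_{\|v\|\le V}\mathrm E\,\varphi_\infty\big(\bar\Sigma^{-1}(\bar A-M)v+Z\big)\,\mathrm dv .$$
Here $\varphi_\infty$ is the centered normal density with covariance $\sigma^2\Gamma^{-1}$. Since it integrates to one, $\lambda_V\uparrow\lambda$.

The left side of (7) differs from $k\mathrm P(N_n=k)$ by at most $k\,\mathrm P(N_n^V(w)\ne N_n(w))+k\,\mathrm P(\mathcal E_n^c)$. Hence (6) yields $k\mathrm P(N_n=k)\to\lambda\mathrm P(\hat N=k)$. The same computation without the restriction to $k$ gives $\mathrm E[N_n^V(w);\mathcal E_n]\to\lambda_V\le\lambda$, which together with (6) shows that $N_n$ is tight. For the last assertion, take $U$ to contain the ball found in Section 2. **q.e.d.**

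# 5 Nonexistence with Many Basis Functions

We now let $K$ vary while $m$, $\alpha$, $\sigma$, $f$ and the law of $(Q_0,Q_1)$ stay fixed. A component has *finite horizon* if its states are divided into stages and $Q_a(x,y)>0$ only when $y$ lies in the stage after that of $x$. The following is our main result.

**Theorem 5.1** *Take the rewards of Example 3.1, and suppose that $f(0)>0$ and $\mathrm P(Q_0\ne Q_1)>0$. Let the entries of $\Phi$ be independent standard normal variables, independent of $(Q_0,Q_1)$. There are constants $c,C>0$ such that, for every $K$, the limit $N$ associated with $r^*=0$ satisfies*
$$\mathrm E[N]=1\qquad\text{and}\qquad e^{-CK}\le\mathrm P(N\ge1)\le Ce^{-cK}.$$
*If the components have finite horizon, $N$ is the limit in distribution of the total number of fixed points of $H$.*

By Theorem 4.1, we must show that $\hat N$ is usually exponentially large. We add a proportion $\epsilon$ of extra hyperplanes, chosen so that $F$ compresses volume by a factor $e^{-c\epsilon K}$. This forces many points to share a value of $F$. We then remove the extra hyperplanes at a cost of only $e^{o(\epsilon)K}$. Weighing a first–order gain against the cost of a local change of measure is a device from the study of disordered systems (Ref. [16]).

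## 5.1 Preliminary Lemmas

Constants in this section depend on neither $K$ nor $\epsilon$.

**Lemma 5.1** *Under the hypotheses of Theorem 5.1, the following hold.*

*(a) $\bar A=\kappa I$ for a constant $\kappa>0$.*

*(b) The measure $\nu$ is the distribution of $(Gp,Gq)$, where $G$ is a standard Gaussian $K\times m$ matrix and, independently, $(p,q)$ is distributed according to a finite measure $\nu_0$ that does not depend on $K$. This measure is invariant under $q\mapsto-q$. Moreover, $\|p\|^2\le2$, $\|q\|$ has sub–Gaussian tails, and $b=\int(p'q)^+\mathrm d\nu_0$ is positive.*

*(c) In the finite–horizon case, the origin is the only zero of $\bar s$.*

**Proof:** The greedy policy $\mu$ at $r=0$ depends only on $\tau$. Thus (a) holds with $\kappa=\mathrm E\,\mathrm{tr}(D_\mu(I-\alpha Q_\mu))$.

For (b), use (2) with $G=\Phi'$,
$$p=\alpha(Q_1(x)-Q_0(x))',\qquad q=\sigma\,\mathrm{diag}(\Delta)\xi,\qquad \Delta=\pi_{\mu^1}-\pi_{\mu^0},$$
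and let $\nu_0$ be $f(0)$ times the sum over $x$ of the laws of $(p,q)$. Only $b>0$ needs an argument. We have
$$\Delta'(I-Q_{\mu^0})=\pi_{\mu^1}(x)\,p'/\alpha .$$
If $p\ne0$, then $\Delta\ne0$. If $p$ also vanished on the support of $\Delta$, the corresponding principal submatrix of $Q_{\mu^0}$ would have eigenvalue one. This is impossible because $Q_{\mu^0}^k\to0$. So $p'q$ is conditionally a nondegenerate centered normal variable whenever $p\ne0$.

For (c), let $r\ne0$ and $J=\Phi r$, whose entries are independent centered normal variables. Then
$$r'\bar s(r)=\sum_x\mathrm E\left[\pi_{\mu_r}(x)J(x)h_{\mu_r}(x)\right]-r'\bar A(r)r .$$
Condition on $Q_0,Q_1,\tau$ and all entries of $J$ except $J(x)$. This determines $h_{\mu_r}(x)\le0$, and also $\pi_{\mu_r}(y)$ for each $y$ in the preceding stage. Raising $J(x)$ can only switch such a $y$ to the action more likely to reach $x$. Hence $\pi_{\mu_r}(x)$ is nondecreasing in $J(x)$, and $\pi_{\mu_r}(x)J(x)$ has nonnegative conditional mean. Each term of the sum is therefore nonpositive, and $r'\bar s(r)<0$ by (1). **q.e.d.**

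From now on, each Poisson point carries its variables $(p,q,G)$. Under $\mathrm P_\epsilon$, we add an independent Poisson process of *extra* points, whose intensity is $\epsilon$ times the original one restricted to $p'q>0$. The function $F$ is formed from all the points, so $\nu_0$ is replaced by $\nu_\epsilon=(1+\epsilon1\{p'q>0\})\nu_0$. Since $\mathrm E[Gqp'G']=(p'q)I$,
$$\mathrm E_\epsilon F(z)=(\kappa-\epsilon b)z. \tag{8}$$

We use the Mecke formula (Ref. [15], Chapter 4) in the following form. Consider a nonnegative function of a $k$–point subset of a Poisson process and of the remaining points. Its expected sum over all such subsets is $1/k!$ times the integral of its expectation against the $k$th power of the intensity, with the remaining points replaced by a copy of the whole process.

**Lemma 5.2** *There are $\epsilon_0,c,C>0$ such that, for $0\le\epsilon\le\epsilon_0$ and integers $R\ge0$,*
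$$\mathrm E_\epsilon\,\#\{z:F(z)=0,\ \|z\|>R\}\le e^{CK-cR}.$$

**Proof:** Replacing $(t,G)$ by $(-t,-G)$ does not change the contribution of a point to (3) off its hyperplane. We may therefore take all $t_j>0$ and double the intensity. For $y$ standard normal in $\Re^m$, let
$$\Lambda_\epsilon(\theta,\gamma)=2\int\mathrm E\left[(p'y)^+e^{\theta q'y+\gamma\|y\|^2}\right]\mathrm d\nu_\epsilon,\qquad \Lambda=\Lambda_\epsilon(0,0).$$
This function is finite and smooth near $(0,0)$, and $\partial_\theta\Lambda_0(0,0)=0$ by symmetry. Choosing $\theta>0$ small, and then $\gamma,\epsilon_0>0$ small, we obtain
$$\Lambda_\epsilon(\theta,\gamma)-\Lambda\le\theta\kappa/2\qquad\text{for }\epsilon\le\epsilon_0. \tag{9}$$

A set of $k\ge1$ points produces the zero $z=\kappa^{-1}\sum_jG_jq_j$ if each of its points has $0<t_j<d_j'z$ and no other point does. The latter event has probability $e^{-\Lambda\|z\|}$. By the Mecke formula, the expectation in the lemma equals
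$$\sum_{k\ge1}\frac{2^k}{k!}\int\mathrm E\Big[e^{-\Lambda\|z\|}\prod_{j=1}^k(p_j'G_j'z)^+;\ \|z\|>R\Big]\mathrm d\nu_\epsilon^k. \tag{10}$$

Fix the $(p_j,q_j)$, and stack the $q_j$ into a vector $\mathbf q$, which we may assume is nonzero. Stack the vectors $y_j=G_j'z/\|z\|$ into $\mathbf y$. The integrand depends only on $\mathbf y$, because $\kappa\|z\|=\mathbf q'\mathbf y$.

The actions of the Gaussian matrix $[G_1\cdots G_k]$ on $\mathbf q$ and on its orthogonal complement are independent. Consequently, the coordinate $x$ of $\mathbf y$ along $\mathbf q$ has the chi distribution with $K$ degrees of freedom, and the orthogonal part of $\mathbf y$ is independent and standard normal. Relative to the standard normal law on $\Re^{km}$, the vector $\mathbf y$ thus has density
$$\frac{\sqrt{2\pi}\,x^{K-1}1\{x>0\}}{\int_0^\infty t^{K-1}e^{-t^2/2}\,\mathrm dt}\le e^{CK}e^{\gamma x^2}\le e^{CK}\prod_je^{\gamma\|y_j\|^2}.$$
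The first inequality follows by maximizing $x^{K-1}e^{-\gamma x^2}$ and using Stirling's formula.

When $\ell<\|z\|\le\ell+1$, we have
$$e^{-\Lambda\|z\|}\|z\|^k\le e^{-\Lambda\ell-\theta\kappa\ell}(\ell+1)^k\prod_je^{\theta q_j'y_j}.$$
With these two bounds the integral factorizes. The contribution of this shell to (10) is at most
$$e^{CK}\exp\big((\ell+1)\Lambda_\epsilon(\theta,\gamma)-\Lambda\ell-\theta\kappa\ell\big),$$
which by (9) is at most a constant times $e^{CK-\theta\kappa\ell/2}$. Summing over $\ell\ge R$ and enlarging $C$ completes the proof. **q.e.d.**

Fix $R=C_1K$, where the integer $C_1$ makes the bound of Lemma 5.2 at most $e^{-K}$, and set $L=2\epsilon^{-3/4}R$. Only the extra points with $|t_j|<L$ can be removed cheaply by a change of measure. We handle the others by sorting the points of the ball of radius $R$ into few classes.

For $\|z\|\le R$, let $\mathcal I(z)$ be the set of extra points with $|d_j'z|\ge\ell_j$, where $\ell_j=\max(L/2,|t_j|)$. The *label* of $z$ consists of $\mathcal I(z)$ and, for each $j\in\mathcal I(z)$, the side of hyperplane $j$ on which $z$ lies. Let $W$ be the number of labels that occur.

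**Lemma 5.3** *If $z$ and $\tilde z$ have the same label, every extra hyperplane that separates them satisfies $|t_j-d_j'z|<L$. Furthermore, $\mathrm E_\epsilon W\le2e^{o(\epsilon)K}$ as $\epsilon\downarrow0$, uniformly in $K$.*

**Proof:** A separating extra hyperplane $j$ is not in $\mathcal I(z)=\mathcal I(\tilde z)$. It separates one of the two points from the origin, so
$$|t_j|\le\max(|d_j'z|,|d_j'\tilde z|)<\ell_j .$$
This forces $\ell_j=L/2$, and the first claim follows.

Let $\mathcal I$ be a set of $k$ extra points, and let $B$ be the matrix with rows $d_j'$, $j\in\mathcal I$. If $\mathcal I=\mathcal I(z)$ for some $z$, then $\|B\|^2\ge\sum_j\ell_j^2/R^2$. The norm of a standard Gaussian $k\times K$ matrix exceeds $\sqrt k+\sqrt K+x$ with probability at most $e^{-x^2/2}$ (Ref. [17], Theorem II.13). Since $\|p_j\|^2\le2$, it follows that $\mathrm E\,e^{\beta\|B\|^2}\le2e^{6\beta(K+k)}$ for $0<\beta\le1/24$.

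Each set $\mathcal I$ supports at most $2^k$ labels. Markov's inequality and the Mecke formula give
$$\mathrm E_\epsilon W\le2\exp\Big(6\beta K+2e^{6\beta}\epsilon|\nu_0|\int e^{-\beta\max(L/2,|t|)^2/R^2}\mathrm dt\Big),$$
where $|\nu_0|$ is the total mass. Take $\beta=\epsilon^{5/4}$. Bounding the maximum of two squares below by their average, the integral is at most $C_1K\sqrt{2\pi/\beta}\,\exp(-\epsilon^{-1/4}/2)$. Both terms in the exponent are $o(\epsilon)K$. **q.e.d.**

## 5.2 Main Analysis

Let $\tilde N\ge1$ count the zeros of $F$ that are not separated from the origin by any extra hyperplane with $|t_j|\ge L$. Given $\bar W>0$, let $\mathcal G$ be the event that $W\le\bar W$ and all zeros of $F$ have norm at most $R$.

**Lemma 5.4** *If $0<\epsilon<\kappa/b$, then $\mathrm E_\epsilon[1/\tilde N;\,\mathcal G]\le\bar W(1-\epsilon b/\kappa)^K$.*

**Proof:** Moving the origin to $z$ replaces each $t_j$ by $t_j-d_j'z$. This preserves $\mathrm P_\epsilon$ and replaces $F$ by $F(z+\cdot)-F(z)$. Let $\tilde N(z)$ and $\mathcal G(z)$ refer to the shifted process.

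Consider a level set of $F$ that contains a point $z_0$ at which $\mathcal G(z_0)$ holds. The level set lies within $R$ of $z_0$, so it is finite, and labels relative to $z_0$ divide it into at most $\bar W$ classes. By Lemma 5.3, $\tilde N(z)$ is at least the size of the class of $z$. The sum of $1/\tilde N(z)$ over the level set is therefore at most $\bar W$.

On each cell, $F$ has Jacobian determinant $\kappa^K$. Changing variables, for all $\rho,\kappa_1>0$,
$$\kappa^K\int_{\|z\|\le\rho}\frac{1\{\mathcal G(z),\ \|F(z)\|\le\kappa_1\rho\}}{\tilde N(z)}\,\mathrm dz\le\bar W\kappa_1^K\,\mathrm{vol}\{\|z\|\le\rho\}.$$
Take $\kappa_1>\kappa-\epsilon b$. For fixed $K$, the covariance of $F(z)$ is $O(\|z\|)$. By (8) and Chebyshev's inequality, $\mathrm P_\epsilon(\|F(z)\|>\kappa_1\rho)\to0$ as $\rho\to\infty$, uniformly over $\|z\|\le\rho$. Taking expectations and dividing by the volume gives $\mathrm E_\epsilon[1/\tilde N;\mathcal G]\le\bar W(\kappa_1/\kappa)^K$. Now let $\kappa_1\downarrow\kappa-\epsilon b$. **q.e.d.**

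**Proof of Theorem 5.1:** By Theorem 4.1 and Example 3.1, $\mathrm E[N]=1$ and $\mathrm P(N\ge1)=\mathrm E_0[1/\hat N]$. Lemma 5.1(c) gives the assertion about finite horizons. Jensen's inequality and Lemma 5.2, applied with radius zero, give $\mathrm E_0[1/\hat N]\ge1/(1+e^{CK})$, which proves the lower bound.

For the upper bound, let $c_0=b/(2\kappa)$ and $\bar W=e^{c_0\epsilon K}$. For small $\epsilon$, Lemmas 5.2–5.4 and Markov's inequality yield
$$\mathrm E_\epsilon[1/\tilde N]\le e^{-c_0\epsilon K}+e^{-K}+2e^{-c_0\epsilon K+o(\epsilon)K}\le4e^{-c_0\epsilon K+o(\epsilon)K}.$$
Delete the extra points with $|t_j|\ge L$, and forget which of the remaining points are extra. Call the resulting law $\mathrm P_*$. Every zero counted by $\tilde N$ survives the deletion, so $\mathrm E_*[1/\hat N]\le\mathrm E_\epsilon[1/\tilde N]$.

The Poisson laws $\mathrm P_*$ and $\mathrm P_0$ differ only on $\{|t|<L,\ p'q>0\}$, where their intensities have ratio $1+\epsilon$. Let $a\le2L|\nu_0|$ be the original intensity of this set, and let $k$ be the number of points in it. Then $\mathrm{dP}_0/\mathrm{dP}_*=e^{\epsilon a}(1+\epsilon)^{-k}$, whose second moment under $\mathrm P_*$ is
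$$\exp\frac{\epsilon^2a}{1+\epsilon}\le\exp\big(4C_1|\nu_0|\epsilon^{5/4}K\big).$$
By the Cauchy–Schwarz inequality and $\hat N\ge1$,
$$\big(\mathrm E_0[1/\hat N]\big)^2\le e^{o(\epsilon)K}\,\mathrm E_*[1/\hat N]\le4e^{-c_0\epsilon K+o(\epsilon)K}.$$
Fixing a sufficiently small $\epsilon$ completes the proof. **q.e.d.**

The theorem also gives $\mathrm E[N;\,N\le e^{cK/2}]\le Ce^{-cK/2}$. Almost all of the mean therefore comes from problems with exponentially many fixed points.

# 6 A Single Basis Function

When $K=1$, as in the examples of Ref. [1], the limit depends only on $\lambda$ and on the probability $\varrho$ that $F$ has a positive zero.

**Theorem 6.1** *If $K=1$, then $\mathrm P(N=k)=\lambda(1-\varrho)^2\varrho^{k-1}$ for $k\ge1$. If the rewards are those of Example 3.1 and $\nu\{d\ne0,\ u\ne0\}>0$, then*
$$\lim_{\sigma\to\infty}\mathrm P(N=k)=2^{-k-1}\qquad\text{for all }k\ge0 .$$

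**Proof:** For $z\ge0$, the processes $F(z)$ and $-F(-z)$ are independent copies of a compound Poisson process with drift $\bar A>0$. By the strong Markov property, the numbers of positive and negative zeros are independent and geometric with ratio $\varrho$. Here $\varrho<1$ because $\hat N$ is finite. So $\mathrm P(\hat N=k)=k(1-\varrho)^2\varrho^{k-1}$, and Theorem 4.1 gives the first claim.

For the second claim, $\lambda=1$, and it suffices to show that the expected number $\varrho/(1-\varrho)$ of positive zeros tends to one. By (2), the jumps of $F/\bar A$ have the form $\sigma v_jX_j$, where the $X_j$ are standard normal and independent of the jump times and of the $v_j$. The law of the times and the $v_j$ does not depend on $\sigma$.

Let $V(z)$ be the sum of $v_j^2$ over the jumps in $(0,z]$. It has mean $\bar vz$ with $\bar v>0$, and variance $O(z)$. Let $\varphi$ be the standard normal density. Conditioning on $V$ and considering each interval between jumps,
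$$\frac{\varrho}{1-\varrho}=\mathrm E\int_0^\infty\frac{1\{V(z)>0\}}{\sigma\sqrt{V(z)}}\,\varphi\left(\frac z{\sigma\sqrt{V(z)}}\right)\mathrm dz .$$

We split the integral into three parts. The part with $z\le1$ tends to zero almost surely and is bounded by the number of jumps in $(0,1]$. On the part with $z>1$ and $V(z)<\bar vz/2$, the integrand tends to zero and is at most $1/z$, and this event has probability $O(1/z)$. By dominated convergence, both parts vanish in expectation.

In the remaining part, substitute $z=\sigma^2y$. The integrand becomes $S^{-1/2}\varphi(y/\sqrt S)$, where $S=V(\sigma^2y)/\sigma^2\to\bar vy$ almost surely. It is at most $(\bar vy/2)^{-1/2}$. It is also at most $CS^2/y^5$, whose expectation is $O(y^{-3})$ for $y,\sigma\ge1$. Dominated convergence gives the limit
$$\int_0^\infty(\bar vy)^{-1/2}\varphi\big(\sqrt{y/\bar v}\big)\,\mathrm dy=1 .$$
**q.e.d.**

# 7 TD and Policy Iteration

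The zeros of $s_n$ are also the stationary points of the differential equation associated with greedy TD(0) (Ref. [1], Section 7), so our theorems count those points as well. They also apply to approximate policy iteration in which each policy is evaluated by its own projected equation. That method can settle on a policy only at a fixed point of $H$. In the finite–horizon setting of Theorem 5.1, it therefore oscillates forever, from every initial policy, with limiting probability at least $1-Ce^{-cK}$.

Nonexistence need not indicate a poor approximation. In Example 3.1, applying $H$ to the noiseless optimal value function changes its weights by only $O_P(n^{-1/2})$. What fails is exact consistency between a deterministic policy and its own evaluation. On problems without a fixed point, the sufficient condition in Theorem 5.2 of Ref. [1] cannot hold, and fixed points obtained with exploration must approach a tie as the exploration is withdrawn.

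Our results assume two actions and independent components, and they let $n$ grow before $K$. We end with two questions that they leave open.

1. Does the exponential bound hold when $K$ is proportional to the number of states, or when the transition graph is sparse and random and does not split into components?
2. At how many states must a greedy policy typically randomize in order to be consistent with its own evaluation?
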